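# ASYMPTOTICALLY OPTIMAL SEQUENTIAL DESIGNS FOR CONFIDENCE BANDS IN BIO-ASSAY

Claude

*Autonomous unpublished manuscript*

In quantal bio-assay an animal given the dose $t$ responds with probability $G(t)$, where $G$ is an unknown distribution function. Antoniak asked in 1974 for the best sequential choice of doses when the goal is a confidence band for $G$. This paper treats bands of small constant half-width $\varepsilon$ whose probability of missing $G$ is at most $\delta<\frac12$ for every $G$ on $[0,1]$.

A design is constructed whose expected sample size is $(1+o(1))\,\varepsilon^{-3}\log(1/\delta)$, as $\varepsilon\to0$ and then $\delta\to0$, whenever $G$ has a density with modulus of continuity $o(1/\log(1/h))$. In this limit no design does better at any continuous $G$. The optimal sample size at smooth curves is thus asymptotically distribution-free, and it lacks the factor $\log(1/\varepsilon)$ required by every sequence of doses fixed in advance. The order $1/\log(1/h)$ is shown to be critical.

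At Lipschitz curves, with $\delta$ fixed, the same design needs at most $(1+o(1))\,\varepsilon^{-3}\log(1/\varepsilon)$ animals on average, and the minimax constant tends to $1-\delta$ as the Lipschitz bound increases. The results for smooth curves are also given for a fixed sample size.

*AMS subject classifications.* Primary 62L05; Secondary 62G15, 62L12.

*Key words and phrases.* Bio-assay, sequential design, confidence band, distribution-free, test of power one.

**1. Introduction.** In a bio-assay each animal has a threshold drawn from an unknown distribution $G$, and the experimenter learns only whether the threshold is at most the dose administered. If the thresholds could be seen, about $\log(2/\delta)/(2\varepsilon^2)$ of them would give a band of half-width $\varepsilon$ and confidence $1-\delta$, whatever $G$ might be (Massart [10]). We seek the corresponding number for quantal responses, and a design which attains it.

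Antoniak [1], Section 7, ends his analysis of bio-assay with two design problems. The first, a conjecture on nonsequential Bayes designs, was disproved by Kuo [9]. The second asks for the optimal sequential design for obtaining confidence bands, with fixed and with variable sample size. He specifies no criterion for it. We ask for the following properties.

1. The confidence statement should hold for every $G$, and hence under every prior.
2. The band should have a prescribed half-width $\varepsilon$ at all doses.
3. Few animals should be used when $G$ happens to be smooth, although smoothness may not be assumed in 1.

Sequential designs for a single quantile go back to Robbins and Monro [13]. For a whole distribution on a finite set of doses, noisy binary search gives sample sizes of order $\varepsilon^{-3}$ times logarithmic factors; see Karp and Kleinberg [8] and Meister and Nietert [11]. For a monotone curve in Gaussian white noise, with no choice of design, Dümbgen [6] constructed bands of width of order $(\log n/n)^{1/3}$ and found the sharp constant for the distance of each boundary from the curve. Dimitriadis et al. [5] give bands for binary responses. The logarithm in such rates is the price of covering all doses at once.

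We show that a sequential design need not pay this price at smooth curves. As $\varepsilon\to0$ and then $\delta\to0$, the least expected sample size at such a curve is asymptotic to
$$\varepsilon^{-3}\log(1/\delta).$$
A heuristic argument explains the constant. Suppose there are $\rho(u)$ animals per unit of $u=G(t)$. A monotone curve which exceeds $G$ by $\varepsilon$ at the level $u$ must differ from $G$ by at least a triangle, and the information against it is $\rho(u)\varepsilon^3/(6u(1-u))$. Equate this to $\log(1/\delta)$, and note that $6\int_0^1u(1-u)\,du=1$.

This argument overlooks two things. First, the band can fail in about $1/\varepsilon$ different places. We meet this by guessing the curve cheaply and then checking the guess using monotonicity alone. The guess is accepted only if every check succeeds, so the checks need no allowance for their number. This is the intersection-union principle (Berger [2]) applied to tests of power one (Robbins [12]). The same saving is known from the work of Feige, Raghavan, Peleg and Upfal [7] on computing with noisy bits.

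Second, a band need not be centered on the true curve, and clustered doses combined with an off-center band might be cheaper. Excluding this is a nonconvex extremal problem, which we solve in Lemma 2.

Section 2 contains the definitions. Sections 3 and 4 construct the design. Section 5 treats the extremal problem, and Section 6 derives the sharp lower bounds for continuous curves and for Lipschitz classes. Section 7 shows that the saving requires both a sequential choice of doses and some smoothness. Section 8 treats a fixed sample size.

**2. Honest procedures.** A *curve* is the distribution function of a probability on $[0,1]$, and $\|\cdot\|$ is the supremum norm on $[0,1]$. Throughout, $0<\delta<\frac12$ and
$$L=\log(1/\delta),\qquad \ell=\log(1/\varepsilon).$$

DEFINITION 1. A *procedure* chooses each dose $t_n$ as a measurable function of the earlier responses and of an independent randomizing variable. Given the past, the response $Y_n$ is Bernoulli with mean $G(t_n)$. The procedure has a stopping time $\tau\le\infty$, and if $\tau<\infty$ it announces a function $\hat G$, right-continuous with left limits. It is *honest* if, for every curve $G$,
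$$P_G(\tau<\infty,\ \|\hat G-G\|>\varepsilon)\le\delta. \tag{1}$$
For a class $\mathscr G$ of curves, $n^*(\mathscr G)$ is the infimum of $\sup_{G\in\mathscr G}E_G\tau$ over honest procedures.

DEFINITION 2. Let $\mathscr C$ be the class of curves without atoms, and $\mathscr L(B)$ the class of its members with Lipschitz constant at most $B$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. The class $\mathscr S(\omega)$ consists of the curves having a density $g$ on $[0,1]$ with $|g(s)-g(t)|\le\omega(|s-t|)$.

Note that $\mathscr S(\omega)\subset\mathscr L(1+\omega(1))$. Our smoothness condition is
$$\omega(h)\log(1/h)\to0\qquad\text{as }h\to0. \tag{2}$$
The problem is unchanged by a continuous, strictly increasing transformation of the dose. After the transformation $t=\frac12+\pi^{-1}\arctan x$, every probit or logit curve on the line has a Lipschitz density, so these curves are included.

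The letter $C$ denotes absolute constants. The symbols $O$ and $o$ refer to $\varepsilon\to0$ with $\delta$, $B$ and $\omega$ fixed, and are uniform over the class under discussion. We write $\mathrm{kl}(p,p')$ for the Kullback–Leibler information between Bernoulli laws. Besides the inequalities of Hoeffding, Bernstein and Kolmogorov, we use the following standard facts.

(i) A nonnegative supermartingale starting at 1 ever reaches $x$ with probability at most $1/x$.

(ii) Let $Z_n$ be the log likelihood ratio of $G$ to $G'$ after $n$ trials, and suppose its increments are bounded. If an event $A\subset\{\tau<\infty\}$ is determined at time $\tau$, then $P_G(A)=E_{G'}(e^{Z_\tau};A)$. If $E_G\tau<\infty$, then, as in Wald [14],
$$E_GZ_\tau=E_G\sum_{n\le\tau}\mathrm{kl}(G(t_n),G'(t_n))\ge \mathrm{kl}(P_G(A),P_{G'}(A)).$$

(iii) If a prior makes the restrictions of $G$ to disjoint sets of doses independent, and fixes $G$ elsewhere, then these restrictions remain independent given the data at a finite stopping time. This holds because the likelihood factors.

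PROPOSITION 1. (a) *If* (1) *holds for all infinitely differentiable $G\in\mathscr C$, it holds for all curves with $G(0)=0$.*

(b) *If $G$ has a jump greater than $2\varepsilon$ at some $t>0$, every honest procedure has $P_G(\tau<\infty)\le2\delta$.*

PROOF. Given the randomizing variable, the probability of a string of $n$ responses is a finite product of values of $G$ and $1-G$. Hence pointwise convergence $G_k\to G$ implies convergence in total variation of the law of the first $n$ trials.

For (a), let $\theta$ have distribution $G$, and let $V_k$ be independent of $\theta$ with an infinitely differentiable density supported in $(1-1/k,1)$. The distribution functions $G_k$ of $V_k\max(\theta,1/k)$ are infinitely differentiable and converge to $G$ everywhere. If $\|\hat G-G\|>\varepsilon$, then $\|\hat G-G_k\|>\varepsilon$ for all large $k$. Fatou's lemma gives (1) with $\tau\le n$ in place of $\tau<\infty$, and we let $n\to\infty$.

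For (b), let $G_k$ equal $G(t)$ on $[t-1/k,t)$ and $G$ elsewhere. No band of half-width $\varepsilon$ contains both $G$ and $G_k$. So the event $\{\tau\le n,\ \|\hat G-G\|\le\varepsilon\}$ has probability at most $\delta$ under each $G_k$, and therefore under $G$. Add (1). □

Thus nothing is gained by assuming smoothness without a numerical bound on it. Part (b) explains why we measure cost at continuous curves rather than at the discrete sample functions of a Dirichlet process.

**3. Checking a guess.** In this section $F\in\mathscr C$ is a fixed guess at $G$, the number $1/\varepsilon$ is an integer, $m$ is an integer with $14\le m\le\varepsilon^{-1/2}$, and $\Lambda\ge1$. Put
$$\gamma=\varepsilon/m,\qquad J=1/\gamma,\qquad u_i=i\gamma .$$
For $0\le i<J$ let $x_i$ be the least dose with $F(x_i)=u_i$, and let $x_J=1$. The *cells* are the intervals $I_j=[x_{j-1},x_j]$, $1\le j\le J$. Let $Y_{i1},Y_{i2},\dots$ be the successive responses at $x_i$.

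DEFINITION 3. If $j+m-1<J$, the cell $I_j$ has an *upper test*, with target $v=u_{j+m-1}$ and indices $i=j,\dots,j+m-2$. If $j>m$, it has a *lower test*, with target $v=u_{j-m}$ and indices $i=j-m+1,\dots,j-1$. For either test put
$$s=v(1-v)+\varepsilon^{1/2},\qquad \lambda_i=\frac{v-u_i}{s},\qquad \mu=\Big(1-\frac7m\Big)\frac{m\varepsilon^2}{6s},$$
$$S_r=\sum_{r'=1}^r\sum_i\log\{1+\lambda_i(v-Y_{ir'})\}.$$
The test *passes* at the first round $T$ with $S_T\ge\Lambda$. It is *well placed* if $|G(x_i)-u_i|\le\gamma$ for all its indices.

Since $|\lambda_i|\le\varepsilon^{1/2}$, the logarithms are defined. The triangular shape of the weights is that used in [6]. The tests share their animals: in each round one animal is given $x_i$ if some test with index $i$ is still running.

LEMMA 1. (a) *If $|G-F|>\varepsilon$ somewhere in $I_j$, then $I_j$ has a test with $P_G(T<\infty)\le e^{-\Lambda}$.*

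(b) *A well placed test has $P_G(T>\lceil2\Lambda/\mu\rceil)\le e^{-\Lambda/66}$.*

(c) *The number $R$ of animals needed to run all well placed tests until they pass satisfies*
$$E_GR\le a\varepsilon^{-3},\qquad \operatorname{Var}_GR\le Cm\Lambda^2\varepsilon^{-5},\qquad\text{where } a=(1+C/m)\big(\Lambda+C(m\Lambda)^{1/2}\big).$$

PROOF. Suppose $G(t)>F(t)+\varepsilon$ with $t\in I_j$. Then $G(x_i)>u_{j+m-1}$ for all $i\ge j$, so the upper test exists. Its $\lambda_i$ are positive and $E_G(v-Y_{ir})<0$. Hence $e^{S_r}$ is a supermartingale and (i) applies. The case $G(t)<F(t)-\varepsilon$ is symmetric. This proves (a).

Now take a well placed test, and let $Y$ be a response at one of its doses, with mean $p=G(x_i)$. Since $|p-v|\le\varepsilon$,
$$E(v-Y)^2=v(1-v)+(p-v)(1-2v)\le s.$$
The numbers $|v-u_i|$ are $d\gamma$ for $d=1,\dots,m-1$, and $\lambda_i(v-p)\ge d(d-1)\gamma^2/s$. Also $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le\frac12$. Therefore
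$$ES_1\ge\frac{\gamma^2}{s}\sum_{d=1}^{m-1}\Big\{d(d-1)-\big(\tfrac12+\varepsilon^{1/2}\big)d^2\Big\}\ge\frac{\gamma^2}{s}\Big(\frac{m^3}6-\frac{13m^2}{12}\Big)\ge\mu .$$
From $|\log(1+x)|\le2|x|$ we get $\operatorname{Var}S_1\le4s\sum\lambda_i^2\le16\mu$, and each centered summand is bounded by 1. If $r\mu=\Lambda+x$ with $x\ge0$, Bernstein's inequality gives
$$P(T>r)\le\exp\Big\{-\frac{x^2}{33(\Lambda+x)}\Big\}.$$
This yields (b). Since $\mu\le1\le\Lambda$, integration also yields $E(\mu T-\Lambda)_+^2\le C\Lambda$.

Write $R=\sum_{i=1}^{J-1}R_i$, where $R_i$ is the largest $T$ among the well placed tests with index $i$, or zero if there are none. There are at most $2m$ such tests. Each has $\mu\ge\mu_i$, where $\mu_i$ is defined like $\mu$ with $s$ replaced by $u_i(1-u_i)+2\varepsilon^{1/2}$. Hence $R_i\le(\Lambda+D_i)/\mu_i$ for a variable $D_i\ge0$ with $ED_i^2\le Cm\Lambda$. As $\sum u_i(1-u_i)\le J/6$,
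$$\sum_i\frac1{\mu_i}\le\frac{1+12\varepsilon^{1/2}}{1-7/m}\,\varepsilon^{-3}\le(1+C/m)\,\varepsilon^{-3},$$
which gives the bound on $ER$. Finally $ER_i^2\le C\Lambda^2/(m\varepsilon^4)$, and $R_i$ and $R_{i'}$ are independent when $|i-i'|>2m$. Summing the at most $J(4m+1)$ remaining covariances gives the bound on the variance. □

Roughly, a good guess can be certified with about $\Lambda\varepsilon^{-3}$ animals, while a guess which is wrong anywhere survives with probability at most $e^{-\Lambda}$. The origin of the guess is immaterial. It could be a probit fit or a continuous posterior mean computed from earlier animals.

**4. A sequential design.** Our guesses will come from the following simple experiment. A *pilot of type $(q,n)$* tests $n$ animals at each of the doses $1/q,\dots,(q-1)/q$. Let $\tilde F$ be the polygon through $(0,0)$, the observed proportions, and $(1,1)$. The guess is $F(t)=\max_{s\le t}\tilde F(s)$. Then
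$$F\in\mathscr C,\qquad\|F-G\|\le\|\tilde F-G\|,\qquad\tilde F(x_i)=u_i\ \text{ for all } i. \tag{3}$$

We may suppose that $1/\varepsilon$ is an integer and that $\varepsilon$ is small in terms of $\delta$, since decreasing $\varepsilon$ preserves honesty and rounding $1/\varepsilon$ upward does not affect the limits below. The design has three stages, each using fresh animals.

*Stage 1.* Let $\Lambda=\log(3/\delta)$ and $m=\lceil14\Lambda^{1/3}\rceil$. Obtain $F$ from a pilot with $q=\lceil1/(\varepsilon\ell)\rceil$ and $n=\lceil4m^2\ell/\varepsilon^2\rceil$. Run all the tests, allowing them at most $(a+1)\varepsilon^{-3}$ animals in total. If all pass, stop and announce $F$.

*Stage 2.* Otherwise let $m=14+\lfloor\ell^{1/6}\rfloor$, $J=m/\varepsilon$ and $\Lambda=\log(3J/\delta)$. Obtain a new $F$ from a pilot with $q=m^2/\varepsilon$ and $n=m^3/\varepsilon^2$. Run each test for at most $\lceil2\Lambda/\mu\rceil$ rounds. Put $\hat G=F$ on each cell all of whose tests pass, and call the other cells *unfinished*.

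*Stage 3.* Let $\beta=\delta/(3J)$, and regard each unfinished cell as an interval of depth 0. To examine an interval of depth $d$, test
$$n_d=\lceil8\varepsilon^{-2}\log(2\cdot4^{d+1}/\beta)\rceil$$
animals at each end. If the right proportion exceeds the left by at most $\varepsilon$, let $\hat G$ on the interval be their average. If not, split the interval into halves of depth $d+1$ and examine both. Stop when no interval remains. At common endpoints $\hat G$ is taken right-continuous.

THEOREM 1. *This procedure, which depends only on $\varepsilon$ and $\delta$, is honest and has $E_G\tau<\infty$ for every $G\in\mathscr C$. There is an absolute constant $C_0$ such that, for fixed $\delta$ and $\varepsilon\to0$, the following hold.*

(a) *If $\omega$ satisfies* (2), *then uniformly over $\mathscr S(\omega)$,*
$$P_G\{\tau>(L+C_0L^{2/3})\varepsilon^{-3}\}\to0,\qquad E_G\tau\le(L+C_0L^{2/3}+o(1))\,\varepsilon^{-3}.$$

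(b) *For each $B$, uniformly over $\mathscr L(B)$, $\ E_G\tau\le(1+o(1))\,\ell\varepsilon^{-3}$.*

PROOF. *Honesty.* Condition on the first pilot. If $\|F-G\|>\varepsilon$, fix one cell in which the inequality occurs. Stage 1 announces $F$ only if the tests of that cell pass, and by Lemma 1(a) this has probability at most $\delta/3$. In Stage 2, the probability of accepting $F$ on some cell where $|F-G|$ exceeds $\varepsilon$ is at most $Je^{-\Lambda}=\delta/3$.

In Stage 3, a proportion at depth $d$ errs by more than $\varepsilon/4$ with probability at most $\beta4^{-d-1}$. The probability of any such error is therefore at most $J\sum_d2^{d+1}\beta4^{-d-1}=\delta/3$. If there is none, monotonicity gives $|\hat G-G|\le3\varepsilon/4$ on every interval which is not split. This proves (1).

*The cost of Stage 3.* Consider a cell over which $G$ increases by $D$. Let $A_d$ be the number of its dyadic subintervals of depth $d$ over which $G$ increases by more than $\varepsilon/2$, so that $A_d\le2D/\varepsilon$. Any other interval is split only after an error exceeding $\varepsilon/4$. The expected cost of the cell is thus at most
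$$2n_0+4\sum_{d\ge0}n_{d+1}(A_d+\beta2^{-d}). \tag{4}$$
If $G\in\mathscr C$, then $A_d=0$ beyond a depth which does not depend on the cell. Since the first two stages have bounded size, $E_G\tau<\infty$. If $G\in\mathscr L(B)$, that depth is $O(\ell)$, and (4) is $O(\ell\varepsilon^{-2}+D\ell^2\varepsilon^{-3})$.

*Part (b).* Stage 1 never uses more than $(5m^2+a+1)\varepsilon^{-3}$ animals, and by the choice of $m$ this is at most $(L+CL^{2/3})\varepsilon^{-3}$. We now bound the expected cost of Stages 2 and 3, given that they are reached. Here $\Lambda\sim\ell$, and the pilot uses at most $m^5\varepsilon^{-3}=o(\ell\varepsilon^{-3})$ animals.

For small $\varepsilon$, linear interpolation of $G$ on the pilot grid errs by at most $B/q\le\gamma/2$. Call a pilot interval *bad* if the proportion at one of its ends errs by more than $\gamma/2$. By Hoeffding's inequality the expected number of bad intervals is at most $4qe^{-m/2}$, and the event $H=\{\|\tilde F-G\|\le\varepsilon\ell\}$ fails with probability $o(\varepsilon^{10})$.

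By (3), $|G(x_i)-u_i|\le\gamma$ unless $x_i$ lies in a bad interval. On $H$, the function $\tilde F$ varies by at most $2\varepsilon\ell+\gamma/2$ over a pilot interval, which therefore contains at most $3m\ell$ of the $x_i$. Each $x_i$ serves at most $2m$ tests. So the expected number of tests which are not well placed, counted on $H$, is at most
$$24m^2\ell qe^{-m/2}=o(\varepsilon^{-1}\ell^{-3}).$$
Each test uses $O(\ell\varepsilon^{-2})$ animals, so these tests cost $o(\varepsilon^{-3})$ on average. By Lemma 1(c), the well placed tests cost at most $(1+o(1))\ell\varepsilon^{-3}$.

By Lemma 1(b), on average at most $2Je^{-\Lambda/66}$ well placed tests fail to pass. Hence the expected number of unfinished cells, counted on $H$, is $o(\varepsilon^{-1}\ell^{-3})$. On $H$ each cell has $D\le3\varepsilon\ell$, by (3), so (4) is $O(\ell^3\varepsilon^{-2})$. Stage 3 therefore contributes $o(\varepsilon^{-3})$.

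Given any pilot outside $H$, the expected cost of the tests and of Stage 3 is $O(J\ell^2\varepsilon^{-3})$, and this contributes $o(1)$. Part (b) follows.

*Part (a).* Let $m$, $q$ and $\gamma$ refer to Stage 1. For $G\in\mathscr S(\omega)$ the interpolation error is at most $q^{-1}\omega(q^{-1})\le\varepsilon\ell\,\omega(\varepsilon\ell)$. By (2) this is $o(\varepsilon)$, and so eventually at most $\gamma/2$. Each pilot proportion errs by more than $\gamma/2$ with probability at most $2\varepsilon^2$. Thus with probability $1-O(\varepsilon)$ we have $\|F-G\|\le\gamma$, and all tests are well placed.

In that case Lemma 1(c) and Chebyshev's inequality show that all tests pass within their allowance with probability $1-O(\varepsilon)$. Stage 2 is therefore reached with probability $O(\varepsilon)$. By the proof of (b), the later stages then add only $O(\ell\varepsilon^{-2})$ to $E_G\tau$. □

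**5. An inequality for design densities.** We turn to the extremal problem. In the next lemma $f$ stands for the density of doses on the scale $G(t)/\varepsilon$, and $b(u)$ for the smallest upward departure at $u$ which the design can exclude. Define
$$\varphi(b)=\tfrac13\,(4+b^{-3}-2b^3),\qquad b>0.$$

LEMMA 2. *Let $f$ be positive, continuous and periodic with period $p$, and define $b(u)>0$ by*
$$\int_0^{b(u)}(b(u)-r)^2f(u+r)\,dr=\tfrac13 .$$
*Then $\int_0^pf(u)\,du\ge\int_0^p\varphi(b(u))\,du$.*

PROOF. By the implicit function theorem, $y(u)=u+b(u)$ is continuously differentiable. Put
$$m_k(u)=\int_u^{y}(y-s)^kf(s)\,ds,\qquad M(u,x)=\int_u^xf(s)\,ds,\qquad Q(u)=\int_u^y(y-x)M(u,x)^2\,dx.$$
The functions $b$, $m_k$ and $Q$ are periodic, and $m_2=\frac13$. Integration by parts gives
$$\int_u^yM\,dx=m_1,\qquad\int_u^y(y-x)M\,dx=\tfrac16. \tag{5}$$
Differentiating $m_2$, $m_3$ and $Q$, we find
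$$0=2m_1y'-b^2f,\qquad m_3'=y'-b^3f,\qquad Q'=y'\int_u^yM^2\,dx-\tfrac13f. \tag{6}$$
In particular $y'>0$. Write $\langle X\rangle=\int_0^pX(u)y'(u)\,du$, and put $z=b^{-3}$, $w=2m_1b$ and $S=\int_0^pf$. The first equation of (6) says that $f=zwy'$. Integrating the three equations over a period therefore gives
$$\langle zw\rangle=S,\qquad\langle w-1\rangle=0,\qquad\Big\langle\int_u^yM^2\,dx\Big\rangle=\frac S3. \tag{7}$$

Apply Bessel's inequality to $M(u,\cdot)$ on $[u,y]$, with the orthogonal functions $1$ and $x-u-b/2$. By (5),
$$\int_u^yM^2\,dx\ge\frac{m_1^2}{b}+\frac{12}{b^3}\Big(\frac{bm_1}2-\frac16\Big)^2=z\Big(w^2-w+\frac13\Big).$$
Now combine the identities (7) with the weights $\frac12$, $-2$ and $\frac32$. This gives
$$S\ge\Big\langle\frac32zw^2-(z+2)w+\frac z2+2\Big\rangle\ge\Big\langle\frac z2+2-\frac{(z+2)^2}{6z}\Big\rangle=\langle\varphi(b)\rangle,$$
where the second step minimizes over $w$. Finally $y'=1+b'$, and $\varphi(b)b'$ integrates to zero over a period. □

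PROPOSITION 2. *Let $f$ be as in Lemma 2, let $c,W>0$, and let $\sigma$ be real. Suppose that for every $u$ there are $b_+,b_->0$ with $b_++b_-\le2W$ and*
$$\int_0^{b_+}(b_+-r)^2f(u-\sigma+r)\,dr\ge c,\qquad\int_0^{b_-}(b_--r)^2f(u+\sigma-r)\,dr\ge c.$$
*Then $\int_0^pf\ge3cp/W^3$.*

PROOF. Replacing $f(u)$ by $W^3f(Wu)/(3c)$, we may take $W=1$ and $c=\frac13$. For $|d|<1$,
$$\varphi(1+d)+\varphi(1-d)=\tfrac83+\tfrac23(1+3d^2)\{(1-d^2)^{-3}-2\}\ge\tfrac83+\tfrac23(9d^4-1)\ge2.$$
Let $b$ be the function of Lemma 2, and let $\bar b$ be defined in the same way with $f(u-r)$ in place of $f(u+r)$. By hypothesis $b(u-\sigma)+\bar b(u+\sigma)\le2$. Since $\varphi$ is decreasing, $\varphi(b(u-\sigma))+\varphi(\bar b(u+\sigma))\ge2$. Integrate over a period, and apply Lemma 2 to $f$ and to its reflection. □

Equality holds for the constant density $3c/W^3$. Evenly spread doses are thus optimal, however the width is divided between the two sides of the curve.

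We shall need a version involving only finitely many alternatives. Fix an integer $k\ge50$, let $\kappa=1/k$, and let $U$ be the set of multiples of $\kappa$ in $[3,k-3]$. For $u\in U$ and a multiple $b$ of $\kappa$ in $(0,2+\kappa]$, define two continuous maps of $[0,k]$ onto itself:

- $\psi^+_{u,b}$ equals $u+b$ on $[u,u+b]$, is linear on $[u-\kappa,u]$, and is the identity elsewhere;
- $\psi^-_{u,b}$ equals $u-b$ on $[u-b,u]$, is linear on $[u,u+\kappa]$, and is the identity elsewhere.

Let $\Psi$ consist of these maps and the identity. Its members are nondecreasing, have Lipschitz constant at most $2k+2$, and move no point by more than 3. We say that a function $h$ on $U$ *excludes* $\psi$ if $|h(u)-\psi(u)|>1$ for some $u\in U$.

LEMMA 3. *Let $N$ be a finite measure on $(0,k)$, let $h$ be a function on $U$, and let $c>0$. If $\int(\psi(s)-s)^2\,N(ds)\ge c$ for every $\psi\in\Psi$ excluded by $h$, then $N(0,k)\ge3ck(1-29/k)$.*

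PROOF. The identity cannot be excluded, so $d=h(u)-u$ lies in $[-1,1]$ for each $u\in U$. Let $b_\pm$ be the least multiple of $\kappa$ exceeding $1\pm d$. Then $b_++b_-\le2+2\kappa$, and both $\psi^+_{u,b_+}$ and $\psi^-_{u,b_-}$ are excluded. Hence
$$\int_{s>u-\kappa}(u+b_+-s)_+^2\,N(ds)\ge c,\qquad\int_{s<u+\kappa}(s-u+b_-)_+^2\,N(ds)\ge c. \tag{8}$$

Extend $N$ with period $k$, and convolve it with a continuous probability density supported in $[-\kappa,\kappa]$. Add a positive continuous function of period $k$ which is at least $3c$ within distance 5 of the multiples of $k$, and whose integral over a period is at most $33c$. Call the sum $f$.

We check the hypothesis of Proposition 2 with $\sigma=3\kappa$ and $W=1+6\kappa$. A point of $[3,k-3]$ is within $\kappa$ of some $u\in U$, and by (8) the lengths $b_\pm+5\kappa$ serve there. At a point within distance 3 of a multiple of $k$, both lengths may be taken to be 1. Thus
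$$N(0,k)+33c\ge3ck(1+6\kappa)^{-3}\ge3ck(1-18\kappa).\qquad\square$$

**6. Lower bounds.** We compare $G$ with nearby curves, in the manner of Chernoff [3]. Since many bands are correct for a given $G$, the comparison must be made along each sample path. Degenne and Koolen [4] treat the analogous difficulty for finitely many populations and answers.

Fix $G\in\mathscr C$, $k\ge50$ and $\Lambda\ge1$. Below, $\varepsilon$ is small in terms of $k$, and $C_k$ depends only on $k$. The *blocks* are those intervals $(c_i,c_i+k\varepsilon)$, with $c_i=ik\varepsilon$, which lie in $[1/k,1-1/k]$. Let $K$ be their number. A dose $t$ belongs to a block if $G(t)$ lies in it. Put
$$v_i=c_i(1-c_i),\qquad \nu_i=6kv_i\Lambda\varepsilon^{-2}.$$
For $\psi\in\Psi$, let $G_{i\psi}$ equal $c_i+\varepsilon\psi((G-c_i)/\varepsilon)$ at the doses of block $i$, and $G$ elsewhere. This is again a curve in $\mathscr C$. Let $Z_{i\psi}(n)$ be the log likelihood ratio of $G$ to $G_{i\psi}$, and let
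$$I_{i\psi}(n)=\sum_{r\le n}\mathrm{kl}(G(t_r),G_{i\psi}(t_r)).$$
Only trials in block $i$ contribute to these sums.

For each $u\in U$ fix a dose $t_{iu}$ with $G(t_{iu})=c_i+\varepsilon u$. When $\tau<\infty$, put $h_i(u)=(\hat G(t_{iu})-c_i)/\varepsilon$. If $h_i$ excludes $\psi$, the band misses $G_{i\psi}$ at a dose of block $i$.

DEFINITION 4. Block $i$ is *regular* if $Z_{i\psi}(n)\le I_{i\psi}(n)+\Lambda/k$ for all $\psi\in\Psi$ and all times $n$ at which the block has received at most $\nu_i$ animals. It is *decided* if $\tau<\infty$ and $Z_{i\psi}(\tau)\ge(1-1/k)\Lambda$ for every $\psi$ excluded by $h_i$.

LEMMA 4. (a) *Under any curve which agrees with $G$ on block $i$, the block fails to be regular with probability at most $C_k/\Lambda$.*

(b) *If at least $(1-\theta)K$ blocks are regular and decided, then $\tau\ge(1-33/k-2\theta)\Lambda\varepsilon^{-3}$.*

PROOF. Under such a curve $Z_{i\psi}-I_{i\psi}$ is a martingale with increments bounded by $C_k\varepsilon$. Restricted to the first $\lfloor\nu_i\rfloor$ trials of the block, it has variance at most $C_k\Lambda$. Kolmogorov's inequality and a sum over $\Psi$ give (a).

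For (b), suppose a regular and decided block receives at most $\nu_i$ animals. Let $N$ place a unit mass at $(G(t_r)-c_i)/\varepsilon$ for each of its trials. For $p,p'$ in the closure of the block,
$$\mathrm{kl}(p,p')=\int_p^{p'}\frac{x-p}{x(1-x)}\,dx\le\frac{(p-p')^2}{2(1-1/k)v_i}.$$
Each excluded $\psi$ has $I_{i\psi}(\tau)\ge(1-2/k)\Lambda$, so Lemma 3 applies with $c=2(1-3/k)v_i\Lambda\varepsilon^{-2}$. It follows that every regular and decided block receives at least $(1-32/k)\nu_i$ animals.

As $\varepsilon\to0$, the Riemann sum $\varepsilon^3\Lambda^{-1}\sum\nu_i$ tends to $6\int_{1/k}^{1-1/k}u(1-u)\,du$, which exceeds $1-1/k$. Any $\theta K$ of its terms total at most $3\theta/2$. This gives (b). □

THEOREM 2. *For every $\eta>0$ there are $\varepsilon_0,\delta_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$, every honest procedure satisfies*
$$P_G\{\tau\le(1-\eta)L\varepsilon^{-3}\}\le\eta\qquad\text{for every }G\in\mathscr C.$$

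PROOF. Take $\Lambda=L$. By (ii) and honesty at $G_{i\psi}$,
$$P_G\{\tau<\infty,\ h_i\text{ excludes }\psi,\ Z_{i\psi}(\tau)<(1-1/k)L\}\le e^{(1-1/k)L}\delta=\delta^{1/k}.$$
So the probability that $\tau<\infty$ and block $i$ is irregular or undecided is at most $C_k(\delta^{1/k}+1/L)$. By Markov's inequality, the probability that $\tau<\infty$ and more than $K/k$ blocks are of this kind is at most $k$ times as large. Lemma 4(b) now gives
$$P_G\{\tau<(1-35/k)L\varepsilon^{-3}\}\le kC_k(\delta^{1/k}+1/L).$$
Choose $k>35/\eta$, and then $\varepsilon_0$ and $\delta_0$. □

The bound holds at each continuous curve separately, even for a procedure built for that curve. Together with Theorem 1(a) it gives our main conclusion.

COROLLARY 2.1. *Let $\omega$ satisfy* (2), *and let $\mathscr G$ be any nonempty subset of $\mathscr S(\omega)$, possibly a single curve. Then*
$$\lim_{\delta\to0}\liminf_{\varepsilon\to0}\frac{\varepsilon^3n^*(\mathscr G)}{\log(1/\delta)}=\lim_{\delta\to0}\limsup_{\varepsilon\to0}\frac{\varepsilon^3n^*(\mathscr G)}{\log(1/\delta)}=1,$$
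*and the procedure of Section 4 attains this limit for all such $\mathscr G$.*

Lemma 4 also determines the cost of rough curves.

THEOREM 3. *For fixed $\delta$,*
$$\lim_{B\to\infty}\liminf_{\varepsilon\to0}\frac{\varepsilon^3n^*(\mathscr L(B))}{\log(1/\varepsilon)}=\lim_{B\to\infty}\limsup_{\varepsilon\to0}\frac{\varepsilon^3n^*(\mathscr L(B))}{\log(1/\varepsilon)}=1-\delta .$$

PROOF. Let $0<\delta'<\delta$. With probability $\delta-\delta'$ announce an arbitrary estimate without sampling, and otherwise use the procedure of Section 4 at level $\delta'$. This is honest. Theorem 1(b), followed by $\delta'\to0$, gives the upper bound.

For the lower bound, form the blocks from $G(t)=t$, with $\Lambda=\ell$. Choose $\psi_i\in\Psi$ independently, equal to the identity with probability $1-1/k$ and otherwise uniform over the rest of $\Psi$. Let the true curve be $G_{i\psi_i}$ on block $i$, and $G$ outside the blocks. It belongs to $\mathscr L(2k+2)$. Probabilities now refer to the joint law of the curve and the data, and we may assume $\tau<\infty$ almost surely.

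By (iii) the $\psi_i$ are independent given the data. The posterior odds of any other $\psi$ against the identity are $\pi_k\exp\{-Z_{i\psi}(\tau)\}$, where $\pi_k=1/((k-1)(|\Psi|-1))$. Let $e_i$ be the posterior probability that $h_i$ excludes $\psi_i$. Honesty gives $E\prod(1-e_i)\ge1-\delta$. Since the product is at most $\exp(-\sum e_i)$,
$$P\Big(\sum e_i\le\ell\Big)\ge1-\delta-\varepsilon. \tag{9}$$
On this event at most $K/k$ blocks have $e_i>k\ell/K$.

Call block $i$ *typical* if $\psi_i$ is the identity, the block is regular, and $\exp\{-Z_{i\psi}(\tau)\}\le\ell$ for all $\psi$. Given the first condition, the other two fail with probability at most $C_k/\ell$, by Lemma 4(a) and (i). The law of large numbers and Markov's inequality show that, with probability tending to one, all but $3K/k$ blocks are typical.

In a typical block the identity has posterior probability at least $(1+\ell/(k-1))^{-1}\ge1/\ell$. If also $e_i\le k\ell/K$, every excluded $\psi$ satisfies
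$$\pi_k\ell^{-1}\exp\{-Z_{i\psi}(\tau)\}\le k\ell/K.$$
Hence $Z_{i\psi}(\tau)\ge\ell-2\log\ell-C_k$, and the block is decided when $\varepsilon$ is small. By (9) and Lemma 4(b) with $\theta=4/k$, we have $\tau\ge(1-41/k)\ell\varepsilon^{-3}$ with probability at least $1-\delta-o(1)$. Take expectations and let $k\to\infty$. □

**7. The need for sequential doses and for smoothness.** Part (a) of the next theorem shows that the order $\varepsilon^{-3}$ in Theorem 1(a) is correct at every fixed level. Part (b) shows that optional stopping alone cannot achieve it. The proof of (b) uses the familiar mixture of local alternatives, as in [6].

THEOREM 4. *Let $G\in\mathscr C$ and $\varepsilon\le1/12$, and consider honest procedures.*

(a) *Every such procedure has $E_G\tau\ge\mathrm{kl}(1-\delta,\delta)/(576\,\varepsilon^3)$.*

(b) *If the sequence of doses is fixed in advance, then for any stopping rule,*
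$$P_G\{\tau\le\ell/(2000\,\varepsilon^3)\}\le2\delta+o(1).$$

PROOF. Take $K=\lfloor1/(6\varepsilon)\rfloor\ge1/(12\varepsilon)$ disjoint intervals $[a_j,a_j+3\varepsilon)$ in $[\frac14,\frac34]$. Let $D_j$ be the set of doses which $G$ maps into the $j$th interval, and let $G_j$ equal $a_j+3\varepsilon$ on $D_j$ and $G$ elsewhere. No band of half-width $\varepsilon$ contains both $G$ and $G_j$. For one trial in $D_j$, the information and the chi-squared distance between the two response laws are at most $48\varepsilon^2$.

For (a), assume $E_G\tau<\infty$ and apply (ii) to the event that the band contains $G$. The expected number of trials in $D_j$ is then at least $\mathrm{kl}(1-\delta,\delta)/(48\varepsilon^2)$. Sum over $j$.

For (b), let $n=\lfloor\ell/(2000\varepsilon^3)\rfloor$. At least $K/2$ of the sets $D_j$ contain at most $24\varepsilon n$ of the first $n$ doses. Under $G$, the corresponding likelihood ratios of $G_j$ to $G$ are independent, with mean one and second moment at most $\exp(1152\varepsilon^3n)\le\varepsilon^{-0.6}$. Their average has variance at most $24\varepsilon^{0.4}$. The event $\{\tau\le n,\ \|\hat G-G\|\le\varepsilon\}$ has probability at most $\delta$ under each $G_j$, and therefore at most $\delta+o(1)$ under $G$. Add (1). □

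We next show that $1/\log(1/h)$ is the critical order of the modulus. The argument is a form of the $K\log K$ lower bound for learning $K$ noisy bits; compare [7].

THEOREM 5. *If $\omega(h)\log(1/h)\to\infty$ as $h\to0$, then $\varepsilon^3n^*(\mathscr S(\omega))\to\infty$ as $\varepsilon\to0$, for each fixed $\delta$.*

PROOF. Fix $A>0$, put $h=\varepsilon\ell/A$, and take $K=\lfloor1/(2h)\rfloor$ disjoint intervals $(a_j,a_j+h)$ in $[\frac14,\frac34]$. Let $\xi_1,\dots,\xi_K$ be independent fair bits, and let
$$G(t)=t+3\varepsilon\xi_j\sin^2(\pi(t-a_j)/h)$$
on the $j$th interval, with $G(t)=t$ elsewhere. For small $\varepsilon$ this is a curve, and its density satisfies
$$|g(s)-g(t)|\le6\pi^2(A/\ell)\min(|s-t|/h,1).$$
Since $\ell\omega(h)\to\infty$ and $\omega$ is concave, $G\in\mathscr S(\omega)$ for small $\varepsilon$.

Consider an honest procedure with $E\tau<\infty$ under the joint law. Let $Z_j$ be the log posterior odds of $\xi_j=1$ at time $\tau$, and put $e_j=1/(1+e^{|Z_j|})$. A band is compatible with at most one value of each bit. By (iii), its posterior probability of containing $G$ is at most $\prod(1-e_j)$. Hence $\sum e_j\le2$ with probability at least $1-\delta-e^{-2}>\frac13$. On this event $\sum e^{-|Z_j|}\le4$, and Jensen's inequality gives $\sum|Z_j|\ge K\log(K/4)$.

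The posterior mean of $(2\xi_j-1)Z_j$ is $|Z_j|(1-2e_j)\ge|Z_j|-1$. Also $(2\xi_j-1)Z_j$ is the log likelihood ratio of the true curve to the curve with bit $j$ changed. Each trial bears on at most one bit, and carries information at most $C\varepsilon^2$ about it. So (ii) gives
$$C\varepsilon^2E\tau\ge\sum_jE\{(2\xi_j-1)Z_j\}\ge\tfrac13K\log(K/4)-K\sim\frac{A}{6\varepsilon}.$$
Since $A$ is arbitrary, the theorem follows. □

**8. A fixed sample size.** Suppose finally that $n$ animals are available, and that their doses may be chosen sequentially. An *honest band* is a pair $G_-\le G_+$ of random functions, right-continuous with left limits, such that $P_G(G_-\le G\le G_+)\ge1-\delta$ for every curve $G$. Its half-width $W_n=\|G_+-G_-\|/2$ is now random.

THEOREM 6. (a) *For each $\delta$ there are sequential designs and honest bands such that, for every $\omega$ satisfying* (2), *uniformly over $\mathscr S(\omega)$,*
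$$P_G\Big\{W_n\le\Big(\frac{L+C_0L^{2/3}}{n}\Big)^{1/3}\Big\}\to1\qquad\text{as }n\to\infty.$$

(b) *Let $0<\eta<1$. If $\delta$ and $L/n$ are small enough in terms of $\eta$, every sequential design and honest band satisfy*
$$P_G\{W_n\le(1-\eta)(L/n)^{1/3}\}\le\eta\qquad\text{for every }G\in\mathscr C.$$

PROOF. For (a), use the procedure of Section 4 with $\varepsilon^3=(L+C_0L^{2/3})/n$. Report $\hat G\pm\varepsilon$ if it stops within $n$ trials, and the trivial band otherwise. Theorem 1 gives both assertions.

For (b), put $\varepsilon=(1-\eta)(L/n)^{1/3}$. If $W_n\le\varepsilon$, let $\tau=n$ and announce the middle of the band. Otherwise let $\tau=\infty$. This is an honest procedure, and $n\le(1-\eta)L\varepsilon^{-3}$, so Theorem 2 applies. □

Thus at smooth curves the best half-width is asymptotically $(n^{-1}\log(1/\delta))^{1/3}$, as $n\to\infty$ and then $\delta\to0$. By Theorem 4(b), doses fixed in advance cannot improve on the order $(n^{-1}\log n)^{1/3}$.

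Two questions are left open. At a fixed confidence level we have found the order of the optimal sample size at smooth curves, but its constant only in the limit $\delta\to0$. For curves with jumps, including those drawn from a Dirichlet process, Proposition 1 shows that another measure of the size of a band is needed, and we have not treated that problem.

REFERENCES

[1] ANTONIAK, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

[2] BERGER, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* **24** 295–300.

[3] CHERNOFF, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* **30** 755–770.

[4] DEGENNE, R. and KOOLEN, W. M. (2019). Pure exploration with multiple correct answers. *Adv. Neural Inf. Process. Syst.* **32**.

[5] DIMITRIADIS, T., DÜMBGEN, L., HENZI, A., PUKE, M. and ZIEGEL, J. (2023). Honest calibration assessment for binary outcome predictions. *Biometrika* **110** 663–680.

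[6] DÜMBGEN, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9** 423–449.

[7] FEIGE, U., RAGHAVAN, P., PELEG, D. and UPFAL, E. (1994). Computing with noisy information. *SIAM J. Comput.* **23** 1001–1018.

[8] KARP, R. M. and KLEINBERG, R. (2007). Noisy binary search and its applications. *Proc. 18th ACM–SIAM Symp. Discrete Algorithms* 881–890.

[9] KUO, L. (1983). Bayesian bioassay design. *Ann. Statist.* **11** 886–895.

[10] MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

[11] MEISTER, M. and NIETERT, S. (2021). Learning with comparison feedback: online estimation of sample statistics. *Proc. 32nd Internat. Conf. Algorithmic Learning Theory*, PMLR **132**.

[12] ROBBINS, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41** 1397–1409.

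[13] ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

[14] WALD, A. (1947). *Sequential Analysis.* Wiley, New York.
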